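# Causal Effects Without an Adjustment Set: Prognostic Variables Amplify Weak Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

Local discovery by partitioning (LDP) relies on two kinds of covariate: an instrument (partition $\mathbf Z_5$) and a pure prognostic variable (partition $\mathbf Z_4$). It uses them to search for a valid adjustment set. We ask what this pair identifies when latent confounding leaves no such set. Let the exposure and outcome be binary, and let the instrument move each observed probability by at most $\varepsilon$. When these probabilities are bounded away from zero, covariate-assisted instrumental variable bounds on the average treatment effect have width $1-O(\varepsilon)$. We show that knowing the covariate lies in $\mathbf Z_4$ changes this rate. With $k$ instrument levels and $m$ covariate levels, the largest possible reduction in width is $\Theta(\min\{1,\varepsilon+\varepsilon^2\min(k,m)\})$. A new closed-form bound, based on the trace norm of the instrument-by-covariate interaction, attains this rate. An instrument of strength $O(m^{-1/2})$ can point identify the effect even when every adjusted contrast has the wrong sign. Near the uniform law, we find the exact threshold for point identification. No monotonicity, homogeneity or parametric assumption is used.

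## 1 Introduction

Covariates play different roles relative to an exposure $X$ and an outcome $Y$. Maasch et al. (2024) sort them into eight causal partitions. Their algorithm, LDP, replaces the pretreatment assumption by conditions that require two partitions to be observed: $\mathbf Z_5$, the instruments, and $\mathbf Z_4$, the causes of $Y$ that are unrelated to $X$, together with proxies of each. If $X$ and $Y$ have a latent common parent, however, no valid adjustment set (VAS) exists. The analyst is then left with a member of $\mathbf Z_4$, a member of $\mathbf Z_5$, and no estimate.

*What do these two variables reveal about the average treatment effect (ATE)?*

In covariate selection, $\mathbf Z_4$ is valued for reducing variance and is not expected to affect bias (Brookhart et al., 2006). In partial identification, the standard approach is to compute sharp instrumental variable bounds within each covariate stratum and average them (Cai et al., 2007; Levis et al., 2023). This is optimal for an arbitrary covariate. It gives almost nothing if the instrument is weak in every stratum.

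A member of $\mathbf Z_4$ is not arbitrary. It shares no ancestor with $X$, so all of its strata contain the same mixture of responses to the instrument. We show that faint evidence about this mixture accumulates across strata, and we determine how fast.

**Contributions.** Let $\varepsilon$ be the strength of the instrument and $d=\min(k,m)$.

- *A closed-form bound:* Manski's lower bound on each potential outcome probability can be raised by the squared trace norm of an observed interaction matrix, divided by an observed probability (Theorem 4.1).
- *The optimal rate:* For cell probabilities bounded below, stratification reduces the width of the bounds by at most $3\varepsilon$. Using membership in $\mathbf Z_4$, the largest reduction is of order $\min\{1,\varepsilon+d\varepsilon^2\}$ (Theorem 4.3).
- *Identification under confounding:* There are laws with $\varepsilon=O(m^{-1/2})$ for which the ATE is point identified as $-1/64$. Along this sequence, every adjusted contrast tends to $+1/64$ and the stratified width tends to $1$ (Theorem 4.4).
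- *An exact threshold:* The smallest relative deviation from the uniform law that permits point identification is $\binom{2m}{m}4^{-m}$ (Theorem 4.5).

**Organization.** Section 2 fixes notation. Section 3 reduces the problem to response types and solves it for binary instruments. Section 4 presents the new bounds and the main theorems. Section 5 discusses earlier work, Section 6 gives worked examples, and Section 7 lists limitations. Longer proofs are in the appendix.

## 2 Preliminaries

We consider a structural causal model with independent errors on a directed acyclic graph (DAG), which may have any number of latent nodes. The variables $X,Y$ take values in $\{0,1\}$, and $Y$ is not an ancestor of $X$. We write $Y(x)$ for the potential outcomes and $\tau=\mathbb E[Y(1)-Y(0)]$ for the ATE. A path is *active* if it has no collider. The set $an(V)$ of ancestors of $V$ includes $V$.

**Definition 2.1** (Partitions $\mathbf Z_4$ and $\mathbf Z_5$, Maasch et al. 2024). A covariate is in $\mathbf Z_4$ if it is a non-descendant of $Y$ with an active path to $Y$ and none to $X$. It is in $\mathbf Z_5$ if it is a non-descendant of $X$ with an active path to $X$, and all its active paths to $Y$ pass through $X$.

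We assume the following throughout.

- **A1.** We observe a known $W\in\mathbf Z_5$ with $k$ levels and a known $P\in\mathbf Z_4$ with $m$ levels. Either may be a vector of members of its partition.
- **A2.** $W$ and $P$ have no common ancestor.

A2 is automatic when $W$ is a cause of $X$, since then $an(W)\subseteq an(X)$.

Write $\lambda_w=\Pr(W=w)>0$, $\mu_p=\Pr(P=p)>0$ and
$$\pi(x,y\mid w,p)=\Pr(X=x,Y=y\mid W=w,P=p).$$
We call these numbers *cells*. We call $(\pi,\lambda,\mu)$ a *table* if $\sum_y\pi(x,y\mid w,p)$ does not depend on $p$, and we denote this sum by $\pi(x\mid w)$. An omitted conditioning variable is averaged out using $\lambda$ or $\mu$.

**Definition 2.2** (Strength). The strength of the instrument is
$$\max_{x,y,p,w,w'}\;\big|\pi(x,y\mid w,p)-\pi(x,y\mid w',p)\big|.$$

Small strength is more restrictive than a weak first stage: the instrument barely moves the joint law of $(X,Y)$ in any stratum. The trace norm $\|F\|_*$ of a matrix is the sum of its singular values.

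## 3 Response Types for $\mathbf Z_4$ and $\mathbf Z_5$

**Definition 3.1** (Response model). A response model is a random binary array $\big((X_w)_w,(Y_{xp})_{x,p}\big)$ such that the array, $W$ and $P$ are mutually independent. It generates $X=X_W$, $Y(x)=Y_{xP}$ and $Y=Y(X)$. It is *compatible* with a table if
$$\pi(x,y\mid w,p)=\Pr(X_w=x,\;Y_{xp}=y)\quad\text{for all }x,y,w,p.$$

**Lemma 3.2.** *Under A1 and A2, the law of $(W,P,X,Y(0),Y(1))$ is generated by a response model. Conversely, every response model is a structural causal model on the DAG with edges $W\to X\to Y\leftarrow P$ and $X\leftarrow U\to Y$.*

*Proof.* Let $E_5$ and $E_4$ be the errors of $an(W)$ and $an(P)$, and let $E_0$ be the remaining errors. These three blocks are independent by A2. By Definition 2.1, $X=f(E_5,E_0)$ and $Y(x)=g(x,E_4,E_0)$ for some functions $f,g$.

Independently of everything else, draw $E_5^w$ from the law of $E_5$ given $W=w$, and $E_4^p$ from the law of $E_4$ given $P=p$. Set $X_w=f(E_5^w,E_0)$ and $Y_{xp}=g(x,E_4^p,E_0)$. The first claim follows because $(W,P,E_5^W,E_4^P,E_0)$ has the same law as $(W,P,E_5,E_4,E_0)$. For the converse, let $U$ be the array. ∎

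**Definition 3.3** (Sharp and stratified bounds). The *sharp interval* $I(\pi)$ is the set of values of $\tau$ over all compatible response models. The *stratified interval* $I_{\rm str}(\pi)$ is the $\mu$-average of the sharp intervals of the $m$ single-stratum tables. Their *gains* are
$$\Gamma(\pi)=1-\operatorname{width}I(\pi),\qquad \Gamma_{\rm str}(\pi)=1-\operatorname{width}I_{\rm str}(\pi).$$

The set $I(\pi)$ is a linear image of a polytope, so it is a closed interval. We call a table *feasible* if $I(\pi)\neq\emptyset$. Manski's (1990) bounds have width $1$, so gain $0$ means no improvement on them and gain $1$ means point identification. Any lower bounds $L_{xy}\le\Pr(Y(x)=y)$ give
$$\tau\in[\,L_{11}+L_{00}-1,\;\;1-L_{10}-L_{01}\,].\tag{1}$$

The only difference between $I$ and $I_{\rm str}$ is that $I$ forces the *compliance type* $(X_w)_w$ to have one law in all strata. For a binary instrument this law has one free parameter, which leads to a closed form.

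**Proposition 3.4** (Binary instruments). *Let $k=2$ and let the table be feasible. Put*
$$o_{xy}(p)=\min_w\pi(x,y\mid w,p),\qquad O_x=\min_p\sum_y o_{xy}(p),$$
$$n_x^*=\min\{O_x,\;O_{1-x}+\pi(x\mid1)+\pi(x\mid2)-1\}.$$
*Then $I(\pi)$ is the interval (1) with*
$$L_{xy}=\sum_p\mu_p\Big[\pi(x,y\mid1,p)+\pi(x,y\mid2,p)-\min\{o_{xy}(p),n_x^*\}\Big].$$

*Intuition.* Each stratum caps the shares of always-takers and never-takers, and the smallest cap applies to all strata. The proof is in Appendix A.

## 4 Interaction Bounds

Algorithm 1 handles any $k$ and $m$.

> **Algorithm 1: Interaction bounds**
>
> **Input:** a table $(\pi,\lambda,\mu)$. **Output:** an interval containing $\tau$.
>
> For each $(x,y)\in\{0,1\}^2$:
>
> 1. Form the $k\times m$ matrix
> $$F_{xy}(w,p)=\sqrt{\lambda_w\mu_p}\,\big[\pi(x,y\mid w,p)-\pi(x,y\mid w)-\pi(x,y\mid p)+\pi(x,y)\big].$$
> 2. Set $L_{xy}=\pi(x,y)+\|F_{xy}\|_*^2\,/\,\pi(x,1-y)$, with $0/0=0$.
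>
> Return the interval (1).

**High-Level Overview.** Step 1 removes the main effects of $W$ and $P$ from a cell and keeps their interaction. Step 2 adds a correction to Manski's bound $\pi(x,y)$. A matrix with small entries can have many singular values, so the correction can be large for a weak instrument. The output does not always lie inside $I_{\rm str}$, and in practice the two should be intersected.

**Theorem 4.1** (Interaction inequality). *In every response model,*
$$\|F_{xy}\|_*^2\;\le\;\Pr(X=x,\,Y\ne y)\cdot\Pr(X\ne x,\,Y(x)=y).$$
*Hence $L_{xy}\le\Pr(Y(x)=y)$, and the output of Algorithm 1 contains $I(\pi)$.*

*Intuition.* A unit contributes to the interaction only if its exposure responds to $W$ and its outcome responds to $P$. Since $W$ and $P$ vary independently, such a unit must sometimes have $X\neq x$ and $Y(x)=y$. Manski's bound assigns this event probability zero.

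*Proof.* Let $a_w=\mathbf 1\{X_w=x\}$, $b_p=\mathbf 1\{Y_{xp}=y\}$, $\bar a=\sum_w\lambda_wa_w$ and $\bar b=\sum_p\mu_pb_p$. Since $\pi(x,y\mid w,p)=\mathbb E[a_wb_p]$, we have $F_{xy}=\mathbb E[\xi\eta^\top]$, where
$$\xi_w=\sqrt{\lambda_w}\,(a_w-\bar a),\qquad \eta_p=\sqrt{\mu_p}\,(b_p-\bar b).$$
The entries $a_w,b_p$ are binary, so $\|\xi\|_2^2=\bar a(1-\bar a)$ and $\|\eta\|_2^2=\bar b(1-\bar b)$. The triangle and Cauchy–Schwarz inequalities give
$$\|F_{xy}\|_*\le\mathbb E\sqrt{\bar a(1-\bar a)\,\bar b(1-\bar b)}\le\sqrt{\mathbb E[\bar a(1-\bar b)]\;\mathbb E[(1-\bar a)\bar b]}.$$
Given the response array, the events $\{X=x\}$ and $\{Y(x)=y\}$ are independent, with probabilities $\bar a$ and $\bar b$. The last two expectations are therefore the two stated probabilities. Finally, $\Pr(Y(x)=y)=\pi(x,y)+\Pr(X\neq x,Y(x)=y)$. ∎

The proof of the inequality applies unchanged to any finite-valued exposure and outcome.

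**Time Complexity.** Algorithm 1 needs four singular value decompositions of $k\times m$ matrices. The linear program defining $I(\pi)$ ranges over $2^k$ compliance types.

**Sample Complexity.** Suppose $\lambda$ and $\mu$ are known. The matrix $F_{xy}$ is obtained from $M(w,p)=\sqrt{\lambda_w\mu_p}\,\pi(x,y\mid w,p)$ by orthogonal projections on both sides. From $n$ samples, estimate $M(w,p)$ by the empirical frequency of $(w,p,x,y)$ divided by $\sqrt{\lambda_w\mu_p}$. Each entry is unbiased with variance at most $1/n$. Since $\|\cdot\|_*\le\sqrt d\,\|\cdot\|_F$, the expected error in $\|F_{xy}\|_*$ is at most $\sqrt{dkm/n}$.

### 4.1 Identifiability With Weak Instruments

We first show that the interaction inequality can be exact for arbitrarily weak instruments (proof in Appendix B).

**Proposition 4.2.** *Let $q$ be prime, $h\ge1$, and $\alpha,\rho_0,\rho_1\in\{1/q,\dots,(q-1)/q\}$. There is a response model with $k=m=q^{2h+1}$, strength at most $2q^{1-h}$, $\Pr(X=1)=\alpha$ and $\mathbb E\,Y(x)=\rho_x$, on which Algorithm 1 returns the single point $\rho_1-\rho_0$.*

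The next theorem determines how much $\mathbf Z_4$ can contribute (proof in Appendix C).

**Theorem 4.3** (Optimal rate). *Let $d=\min(k,m)$. In (a) and (b), consider a table with all cells at least $\kappa>0$ and strength at most $\varepsilon$.*

*(a) If $72\varepsilon^2\le\kappa^2$, then $\Gamma_{\rm str}\le3\varepsilon$.*

*(b) If $72d\varepsilon^2\le\kappa^2$, then the table is feasible and $\Gamma\le4\varepsilon+24d\varepsilon^2/\kappa$.*

*(c) Let $\Gamma^*(k,m,\varepsilon)$ be the supremum of $\Gamma$ over feasible tables with at most $k$ instrument levels, at most $m$ strata, all cells at least $1/8$, and strength at most $\varepsilon$. Uniformly over $k\ge2$, $m\ge1$ and $0<\varepsilon\le1/70$,*
$$\Gamma^*(k,m,\varepsilon)=\Theta\big(\min\{1,\;\varepsilon+d\varepsilon^2\}\big).$$
*When $d\ge1/\varepsilon$, a gain of this order is attained by Algorithm 1.*

Thus the rate improves on stratification once $d$ exceeds order $1/\varepsilon$, and point identification requires $d$ of order at least $1/\varepsilon^2$.

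In the models of Proposition 4.2, the identified effect equals the unadjusted contrast. One might suspect that a weak instrument can only ever confirm the absence of bias. In fact it can also correct a bias of constant size, at the optimal strength (proof in Appendix D).

**Theorem 4.4** (Identification under confounding). *For every power of two $q\ge16$, there is a feasible table with $m=q+1$, $k=q^6$, strength at most $96/\sqrt q$, and all cells at least $15/64-48/\sqrt q$, such that*
$$I(\pi)=\{-1/64\}.$$
*As $q\to\infty$, adjustment for any subset of $\{W,P\}$ gives $1/64+O(q^{-1/2})$, and $I_{\rm str}(\pi)$ has width $1-O(q^{-1/2})$.*

*Intuition.* In $q$ of the strata, the outcome records one bit about the latent compliance type. The resulting small correlations jointly attain the maximum of a linear functional of the table. This forces the entire law of the compliance type, after which the effect can be solved for in every stratum.

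Near the uniform law we obtain the exact constant (proof in Appendix E). Let
$$\beta_m=\binom{2m}{m}4^{-m}.$$
By Stirling's formula, $\sqrt m\,\beta_m\to0.564\ldots$

**Theorem 4.5** (Exact threshold).

*(a) Suppose a table with $m$ strata and any $k$ satisfies $|4\pi(x,y\mid w,p)-1|\le\beta\le\beta_m$ in every cell. Then it is feasible and $I(\pi)$ has width at least $1-\beta/\beta_m$.*

*(b) There is a table with $m$ strata, $k=4^m$ and $|4\pi(x,y\mid w,p)-1|=\beta_m$ in every cell, for which $I(\pi)$ is a single point. Its stratified interval has width at least $1-2\beta_m$.*

**Remark 4.6** (The gains do not depend on unfaithfulness). The endpoints of $I(\pi)$ are values of linear programs with a fixed constraint matrix, so they are continuous on the feasible tables. The models in Proposition 4.2 and Theorem 4.4 are discrete Bayesian networks on the DAG of Lemma 3.2. Faithful parameters are dense among such networks (Meek, 1995). Hence there are faithful models with nearly the same strength and bias, and with arbitrarily small width. In these models LDP labels $P$ as $\mathbf Z_4$, and no VAS exists.

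## 5 Comparison to Prior Methods

**Local Discovery.** LDP and later covariate selection methods (Liu et al., 2026) aim to return a VAS. We address the case in which none exists, using the two partitions that appear in LDP's conditions C1 and C2.

**Instrumental Variable Bounds.** For a single stratum, the sharp interval is due to Balke and Pearl (1997) when $k=2$ and to Richardson and Robins (2014) for general $k$. Cai et al. (2007) and Levis et al. (2023) average such bounds over covariates. The average is sharp if the covariate may be associated with the compliance type. Theorem 4.4 shows that for a covariate in $\mathbf Z_4$ it can have width near $1$ when the sharp width is $0$. Proposition 3.4 builds on the analysis by compliance shares of Richardson and Robins (2010). Recent work narrows these bounds through sensitivity models or cross-world restrictions (Olivas-Martinez and Tchetgen Tchetgen, 2026; Tian et al., 2026). We use only the graphical position of $P$.

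**Covariates Excluded From Selection.** Econometricians have used variables that enter only the outcome equation, together with threshold-crossing or rank restrictions (Vytlacil and Yildiz, 2007; Shaikh and Vytlacil, 2011). The closest work is that of Han and Yang (2022), who call such a variable a reverse instrument. They show that it has identifying power without rank restrictions. They assume monotone selection, focus on binary instruments, and compute bounds by linear programming. We leave selection unrestricted. To our knowledge, the closed-form bound, the rate, the threshold and point identification at vanishing strength are new.

**Bell Scenarios.** The DAG of Lemma 3.2 is the Bell scenario with outcome communication, with $W$ and $P$ as the measurement settings. Chaves et al. (2015) study it by linear programming and bound a different quantity, an average absolute unit-level influence. Van Himbeeck et al. (2019) relate Bell scenarios to ordinary instruments. The first step in the proof of Theorem 4.1 follows the pattern of singular value bounds on Bell functionals (Epping et al., 2013). The regrouping that isolates a counterfactual probability is ours.

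**Borrowed Constructions.** The majority encoding in Appendices C and E, and the constant $\beta_m$, come from classical random access codes (Ambainis et al., 2008). Appendix B uses a bent function (Rothaus, 1976). Lemma D.1 is in the spirit of Friedgut et al. (2002).

## 6 Worked Examples

The following are exact population calculations.

**A Binary Instrument.** Let 60% of units be compliers and 40% defiers. In stratum A, of weight $0.1$, both potential outcomes equal the indicator of being a complier. In stratum B, of weight $0.9$, outcomes are independent of type, with $\mathbb E\,Y(1)=0.6$ and $\mathbb E\,Y(0)=0.5$.

The Balke–Pearl intervals are $\{0\}$ in A and $[-0.34,0.46]$ in B, so $I_{\rm str}=[-0.306,0.414]$. In Proposition 3.4, stratum A gives $n_0^*=n_1^*=0$. It rules out always-takers and never-takers in stratum B as well, and $I=\{0.09\}$.

**An Arbitrarily Weak Instrument.** Take $q=3$, $\alpha=\rho_0=1/3$ and $\rho_1=2/3$ in Proposition 4.2. Manski's interval is $[-1/3,2/3]$. For every $h$, all four interaction matrices have trace norm $2/9$. Algorithm 1 gives $L_{11}=L_{00}=2/3$ and $L_{10}=L_{01}=1/3$, and so returns $\{1/3\}$. The strength tends to zero as $h$ grows.

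## 7 Limitations and Future Work

Theorem 4.3(c) describes the largest possible gain, not a typical one. Large gains from weak instruments need many levels of both variables, and hence large samples. They also need non-monotone responses. If one assumes $X_1\le\dots\le X_k$, the first stage already fixes the law of the compliance type, and requiring it to be equal across strata adds nothing.

Under faithfulness, Step 2 of LDP can verify membership in $\mathbf Z_4$. The validity of $W$ must come from the study design or from background knowledge.

We have not determined the optimal sample complexity, the rate when cells may approach zero, or the largest bias that an instrument of vanishing strength can correct.

# Appendix

## A Proof of Proposition 3.4

*Validity.* In a compatible model, let $n_x=\Pr(X_1=X_2=x)$. Then
$$n_x-n_{1-x}=\pi(x\mid1)+\pi(x\mid2)-1.\tag{2}$$
Also $\Pr(X_1=X_2=x,\,Y_{xp}=y)\le o_{xy}(p)$. Summing over $y$ gives $n_x\le O_x$, and with (2) we get $n_x\le n_x^*$. Inclusion–exclusion for the two events $\{X_w=x,Y_{xp}=y\}$ shows that $\Pr(Y_{xp}=y)$ is at least the bracket defining $L_{xy}$.

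*Sharpness.* The numbers $n_x^*$ satisfy (2). They are nonnegative by feasibility, and $n_x^*\le\pi(x\mid w)$. So there is a law of $(X_1,X_2)$ with the observed marginals and $n_x=n_x^*$.

Fix any $y_0,y_1$. For each $x,p$ put
$$\nu(y_x)=\min\{o_{xy_x}(p),n_x^*\},\qquad \nu(1-y_x)=n_x^*-\nu(y_x).$$
Then $0\le\nu(y)\le o_{xy}(p)$ for both $y$, because $n_x^*\le O_x$. Distribute $Y_{xp}$ as follows:

- on $\{X_1=X_2=x\}$, according to the measure $\nu$;
- on the type that takes $x$ only at level $w$, according to $\pi(x,\cdot\mid w,p)-\nu$;
- on the type that never takes $x$, set $Y_{xp}=1-y_x$.

Draw the $Y_{xp}$ independently given the type. This model is compatible and has $\Pr(Y(x)=y_x)=L_{xy_x}$ for both $x$. Both endpoints of (1) are therefore attained. ∎

## B Proof of Proposition 4.2

Let $U$ be uniform on $\Omega=\mathbb F_q^{2h}$. Put $N=q^{2h}$ and $Q(u)=\sum_{i\le h}u_iu_{h+i}$. Let $W=(v,s)$ and $P=(v',t)$ be independent and uniform on $\Omega\times\mathbb F_q$. Choose subsets $A,B_0,B_1\subset\mathbb F_q$ of densities $\alpha,\rho_0,\rho_1$, and set
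$$X_w=\mathbf 1\{Q(U)+\langle v,U\rangle+s\in A\},\qquad Y_{xp}=\mathbf 1\{\langle v',U\rangle+t\in B_x\}.$$

*Exactness.* Fix $(x,y)$. Write $a_w(u)$ and $b_p(u)$ for the indicators of $X_w=x$ and $Y_{xp}=y$ when $U=u$.

Under uniform $w$, the variables $a_w(u)$, $u\in\Omega$, are pairwise independent with common mean $\bar a=\Pr(X=x)$. Hence the vectors $\xi(u)$ from the proof of Theorem 4.1 are orthogonal, with squared length $\bar a(1-\bar a)$. Likewise the $\eta(u)$ are orthogonal with squared length $\bar b(1-\bar b)$, where $\bar b=\Pr(Y(x)=y)$.

Up to normalization, $F_{xy}=N^{-1}\sum_u\xi(u)\eta(u)^\top$ is thus a singular value decomposition, and
$$\|F_{xy}\|_*^2=\bar a(1-\bar a)\,\bar b(1-\bar b).\tag{3}$$
Since $\pi(x,y)=\bar a\bar b$ and $\pi(x,1-y)=\bar a(1-\bar b)$, we get $L_{xy}=\bar b$ for all four cells.

*Strength.* Each cell is the mean of a product of two indicators on $\mathbb F_q$. Expand both in additive characters. By Parseval and Cauchy–Schwarz, the absolute coefficients of each sum to at most $\sqrt q$.

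Terms in which the first character is trivial do not depend on $w$. Every other term involves $\mathbb E\,\omega^{jQ(U)+\langle c,U\rangle}$, where $\omega$ is a primitive $q$th root of unity and $j\neq0$. Averaging over the last $h$ coordinates gives zero for all but one value of the first $h$ coordinates, so this mean has modulus $q^{-h}$. Each cell is therefore within $q^{1-h}$ of a number that does not depend on $w$. ∎

## C Proof of Theorem 4.3

Let $s_r$ be the expected absolute value of a sum of $r$ independent uniform signs. We use $\sqrt{r/2}\le s_r\le r$, where the lower bound is the sharp Khinchin inequality (Szarek, 1976). We set $\operatorname{sgn}0=0$. We may assume $\varepsilon>0$, as the case $\varepsilon=0$ follows by taking a limit.

**Lemma C.1.** *Let $D\in[0,\varepsilon]^{k\times m}$, and let $\delta>0$ satisfy $8d\varepsilon^2\le\delta^2$. There are a measure $\nu$ of mass at most $\delta$ on pairs $(a,b)\in\{0,1\}^k\times\{0,1\}^m$, and a number $t\in[0,\;\varepsilon/4+2d\varepsilon^2/\delta]$, such that*
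$$\int a_wb_p\,d\nu=t+D_{wp}\quad\text{for all }w,p.$$
*If $d=1$, we may take $t=0$.*

*Proof.* The statement is symmetric in rows and columns, so assume $m=d$. Let $r=\lceil8m^2\varepsilon^2/\delta^2\rceil$, which lies in $\{1,\dots,m\}$.

Draw $\zeta$ uniformly from the vectors in $\{-1,0,1\}^m$ with exactly $r$ nonzero entries. Independently, draw $\sigma_w\in\{\pm1\}^m$ with $\mathbb E\sigma_{wp}=2D_{wp}/\varepsilon-1$. Put $S_w=\langle\sigma_w,\zeta\rangle$. Let $a_w=1$ with conditional probability $(1+\operatorname{sgn}S_w)/2$, and let $b_p=(\zeta_p+|\zeta_p|)/2$.

Condition on $\sigma_w$. The terms $\sigma_{wp}\zeta_p$ are exchangeable and sum to $S_w$, so $\mathbb E[\zeta_p\operatorname{sgn}S_w]=\sigma_{wp}s_r/m$. The symmetry $\zeta\mapsto-\zeta$ gives $\mathbb E[|\zeta_p|\operatorname{sgn}S_w]=0$. Also $\mathbb E b_p=r/(2m)$. Removing the conditioning,
$$\mathbb E[a_wb_p]=\frac{r+s_r(2D_{wp}/\varepsilon-1)}{4m}.$$

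Let $\nu$ be the law of $(a,b)$ multiplied by $2m\varepsilon/s_r$. Its mass is at most $2m\varepsilon\sqrt{2/r}\le\delta$. The required identity holds with $t=\frac\varepsilon2(r/s_r-1)\ge0$. The upper bound on $t$ follows from
$$r/s_r\le\sqrt{2r}\le\sqrt2+4m\varepsilon/\delta.$$
If $m=1$, then $r=s_r=1$ and $t=0$. ∎

**Proof of (b).** Fix $y_0,y_1$, and call $Y_{xp}$ *marked* if it equals $y_x$. We construct a compatible model in which few outcomes are marked.

Let $M_x(p)=\max_w\pi(x,y_x\mid w,p)$ and $\delta=\kappa/3$. The hypothesis gives $8d\varepsilon^2\le\delta^2$ and $\varepsilon\le\delta$. Apply Lemma C.1 to
$$D^x_{wp}=M_x(p)-\pi(x,y_x\mid w,p)$$
to obtain $\nu_x$ and $t_x$. The population consists of the following disjoint groups. Outcomes are unmarked unless stated otherwise.

1. *For each $x$, a group distributed as $\nu_x$.* Here $X_w=x$ exactly when $a_w=0$, and $Y_{xp}$ is marked exactly when $b_p=1$.

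2. *For each $x$, a group of mass $c_x=\max_pM_x(p)$, with $X_w=x$ for all $w$.* Here $Y_{xp}$ is marked on a mass $M_x(p)+t_x-\int b_p\,d\nu_x$. This is at least $\kappa-\delta\ge0$. It is at most $c_x$, because $t_x\le\int a_wb_p\,d\nu_x\le\int b_p\,d\nu_x$.

3. *A remainder,* in which $X_w=x$ on a mass
$$R_x(w)=\pi(x\mid w)-c_x-(\text{mass with }X_w=x\text{ in the two groups of item 1}).$$

For every $w,p$ we have $M_x(p)\le\pi(x,y_x\mid w,p)+\varepsilon\le\pi(x\mid w)-\kappa+\varepsilon$. Hence $R_x(w)\ge\kappa-\varepsilon-2\delta\ge0$. Moreover, $R_0(w)+R_1(w)$ is one minus the total mass in items 1 and 2, whatever $w$ is. So the remainder exists, and the groups form a response model.

By construction $\Pr(X_w=x)=\pi(x\mid w)$. In addition,
$$\Pr(X_w=x,Y_{xp}=y_x)=\int(1-a_w)b_p\,d\nu_x+M_x(p)+t_x-\int b_p\,d\nu_x=\pi(x,y_x\mid w,p).$$
The model is therefore compatible, and $\Pr(Y_{xp}=y_x)=M_x(p)+t_x$.

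Now take $(y_1,y_0)=(0,1)$ and then $(y_1,y_0)=(1,0)$. The two resulting values of $\tau$ differ by at least
$$2-\sum_p\mu_p\sum_{x,y}\max_w\pi(x,y\mid w,p)-4t,$$
where $t$ is the largest of the four numbers $t_x$ used. Comparing with a level $w$ that maximizes one of the four cells shows that the inner sum is at most $1+3\varepsilon$. Thus
$$\Gamma\le3\varepsilon+4t\le4\varepsilon+24d\varepsilon^2/\kappa.\qquad∎$$

**Proof of (a).** Apply the same construction to each stratum separately. There $d=1$, so $t=0$. ∎

**Proof of (c).** For the upper bound, use (b) with $\kappa=1/8$ when its hypothesis holds. Otherwise $d\varepsilon^2$ is bounded below by a constant, and $\Gamma\le1$ suffices.

For the lower bound, first take a binary instrument and one stratum. Let compliers have mass $\varepsilon$, and let always-takers and never-takers each have mass $(1-\varepsilon)/2$. Let outcomes be fair coins. The cells are $(1\pm\varepsilon)/4$. In any compatible model, $\Pr(Y(x)=y)\ge\max_w\pi(x,y\mid w)=(1+\varepsilon)/4$. By (1), $\Gamma^*\ge\varepsilon$. This settles the case $d<1/\varepsilon$.

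Now let $d\ge1/\varepsilon\geq 70$. Let $N=4^h$ be the largest power of four not exceeding $\min\{d/2,\,4/\varepsilon^2\}$. Put $\theta=\varepsilon\sqrt N/4\le1/2$. With probability $\theta$, use the model of Appendix B with $q=2$, which has $2N\le d$ levels of each variable. Otherwise let $X$, $Y(0)$ and $Y(1)$ be independent fair coins that ignore $W$ and $P$.

All cells are at least $1/8$, and the strength is at most $4\theta/\sqrt N=\varepsilon$. We have $\pi(x,y)=1/4$, and (3) gives $\|F_{xy}\|_*=\theta/4$. So $L_{xy}=(1+\theta^2)/4$, and Algorithm 1 has gain
$$\theta^2=\varepsilon^2N/16\ge\min\{d\varepsilon^2/128,\;1/16\}.\qquad∎$$

## D Proof of Theorem 4.4

Let $\sigma=\sqrt{63}/16$, the standard deviation of a Bernoulli variable with mean $7/16$ or $9/16$.

**Lemma D.1.** *Let $R_1,\dots,R_q$ be $6$-wise independent standardized Bernoulli variables, each with parameter $7/16$ or $9/16$. For a unit vector $\eta\in\mathbb R^q$, the sum $S=\sum_u\eta_uR_u$ satisfies $\mathbb E|S|\le2\sigma$. Equality holds only if $\pm\eta$ is a coordinate vector.*

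*Proof.* Direct calculation gives $\mathbb E|R_u|=2\sigma>0.99$ and $|R_u|\ge\sqrt7/3$. With $z=4/63$, the cumulants of each $R_u$ satisfy
$$\kappa_3^2=z,\qquad\kappa_4=z-2,\qquad\kappa_6=16-22z+z^2\in(0,16).$$
Moments of order at most six are the same as under full independence. Assume that $|\eta_1|$ is the largest coordinate.

*Case 1: $\eta_1^2\ge3/4$.* Put $V=\eta_1R_1$, $T=S-V$ and $s^2=1-\eta_1^2\le1/4$. Then $|V|\ge3/4$. Since $t-3/4\le t^4/4$ for all real $t$,
$$|V+T|\le|V|+T\operatorname{sgn}V+2(|T|-|V|)_+\le|V|+T\operatorname{sgn}V+T^4/2.$$
We have $\mathbb E[T\operatorname{sgn}V]=0$, and $\mathbb ET^4\le3s^4$ because $\kappa_4<0$. Hence
$$\mathbb E|S|\le2\sigma\sqrt{1-s^2}+\tfrac32s^4\le2\sigma-(\sigma-\tfrac38)s^2.$$
This is less than $2\sigma$ unless $s=0$.

*Case 2: $\eta_1^2<3/4$.* Let $K=\sum_u\eta_u^4$. If $\eta_1^2\le1/2$, then $K\le1/2$. Otherwise $K\le\eta_1^4+(1-\eta_1^2)^2\le5/8$. So $\mathbb ES^4\ge3-2K\ge7/4$.

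Using $(\sum_u|\eta_u|^3)^2\le K$ and $\sum_u\eta_u^6\le K$, the moment–cumulant formula gives
$$\mathbb ES^6\le15+\big(15(z-2)+10z+16\big)K\le15.$$
By Cauchy–Schwarz and $(|S|+1)^2\le2(S^2+1)$,
$$\begin{aligned}\tfrac9{16}\le\big(\mathbb E(S^2-1)^2\big)^2&\le\mathbb E(|S|-1)^2\cdot\mathbb E\big[(S^2-1)^2(|S|+1)^2\big]\\&\le2(1-\mathbb E|S|)\cdot2(\mathbb ES^6-\mathbb ES^4)\le53\,(1-\mathbb E|S|).\end{aligned}$$
Thus $\mathbb E|S|\le1-9/848<0.99<2\sigma$. ∎

**The model.** Let $\chi(z)=(-1)^{\operatorname{Tr}z}$ be the canonical additive character of $\mathbb F_q$. Fix an $\mathbb F_2$-linear surjection $\Lambda:\mathbb F_q\to\mathbb F_2^4$, and subsets $A_{+1},A_{-1}\subset\mathbb F_2^4$ of sizes $9$ and $7$.

Let $U$ be uniform on $\mathbb F_q$. Let $W$ be uniform on the $q^6$ polynomials $w(z)=z^7+\sum_{i=0}^5w_iz^i$. Set
$$X_w=f_w(U),\qquad f_w(u)=\mathbf 1\{\Lambda(w(u))\in A_{\chi(u)}\}.$$
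By polynomial interpolation, the values $w(u)$, $u\in\mathbb F_q$, are $6$-wise independent and uniform when $w$ is uniform. So $f_w(u)$ has mean $\alpha_u=(8+\chi(u))/16$, and the variables $R_u(w)=(f_w(u)-\alpha_u)/\sigma$ satisfy Lemma D.1.

The strata are the elements $p\in\mathbb F_q$, each of weight $1/(2q)$, and one stratum $\star$ of weight $1/2$. For $p\in\mathbb F_q$, put $B_u(p)=\chi(u^3+pu)$ and
$$Y_{0p}=Y_{1p}=\mathbf 1\{B_U(p)=1\}.$$
Given $U$, let $Y_{x\star}$ be Bernoulli with mean $\frac12+\frac14\chi(U)-\frac x{32}$. Then $\tau=-1/64$.

**Step 1: The instrument is weak.** We use Weil's bound: a polynomial $g$ over $\mathbb F_q$ whose degree is positive and coprime to $q$ satisfies $|\sum_u\chi(g(u))|\le(\deg g-1)\sqrt q$ (Lidl and Niederreiter, 1997, Theorem 5.38).

Each cell is the mean over $u$ of $\phi\big(\Lambda(w(u)),\chi(u),B_u(p)\big)$, where $\phi:\mathbb F_2^4\times\{\pm1\}^2\to[0,1]$ does not depend on $w$. For the stratum $\star$, the function $\phi$ ignores its last argument. The domain is a group of order $64$, so the absolute Fourier coefficients of $\phi$ sum to at most $8$.

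A nontrivial character of this group takes the form
$$\chi\big(s\,w(u)+t_1u+t_2(u^3+pu)\big),\qquad s\in\mathbb F_q,\quad t_1,t_2\in\mathbb F_2,\quad(s,t_1,t_2)\ne0.$$
The polynomial inside has degree $7$, $3$ or $1$, so its character has mean at most $6/\sqrt q$ in modulus. Each cell is therefore within $48/\sqrt q$ of the uniform average of $\phi$.

In the table of these averages, $\Pr(X=1)=1/2$ and nothing depends on $w$. All cells equal $1/4$ for $p\in\mathbb F_q$. In stratum $\star$, the mean of the coordinate $\chi(u)$ is $1/8$ given $X=1$ and $-1/8$ given $X=0$. There $\Pr(Y=1\mid X=1)=1/2$ and $\Pr(Y=1\mid X=0)=15/32$.

This proves the claims about strength, cells and adjusted contrasts. The claim about $I_{\rm str}$ follows from Theorem 4.3(a) for large $q$.

**Step 2: The law of the compliance type is identified.** Take any compatible response model, and let $\mathbb E_w$ denote the uniform average over instrument levels. Define the random quantities
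$$\eta_u=\frac1q\sum_{p\in\mathbb F_q}B_u(p)\,(2Y_{1p}-1),\qquad G=\mathbb E_w\Big[X_w\sum_u\eta_uR_u(w)\Big].$$
The functions $B_u$ form an orthonormal basis for the uniform measure on $\mathbb F_q$, so $\|\eta\|_2=1$. Since $X_w\in\{0,1\}$ and the $R_u$ are centered, Lemma D.1 gives
$$G\le\mathbb E_w\Big(\sum_u\eta_uR_u\Big)_+=\tfrac12\,\mathbb E_w\Big|\sum_u\eta_uR_u\Big|\le\sigma.\tag{4}$$

We have $\mathbb E[X_w(2Y_{1p}-1)]=\pi(1,1\mid w,p)-\pi(1,0\mid w,p)$. Hence $\mathbb E[X_w\eta_u]$ is determined by the table. In the original model $\eta$ is the coordinate vector $e_U$. So in every compatible model,
$$\mathbb E[X_w\eta_u]=f_w(u)/q.\tag{5}$$
It follows that $\mathbb EG=q^{-1}\sum_u\mathbb E_w[f_w(u)R_u(w)]=\sigma$.

Equality therefore holds in (4) almost surely. By Lemma D.1, $\eta=\pm e_u$ for some $u$. Since $R_u$ never vanishes, equality also forces one of two alternatives:

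- $\eta=e_u$ and $X_w=f_w(u)$ for all $w$;
- $\eta=-e_u$ and $X_w=1-f_w(u)$ for all $w$.

Let these have probabilities $\gamma_u^+$ and $\gamma_u^-$. By (5),
$$\gamma_u^+f_w(u)-\gamma_u^-(1-f_w(u))=f_w(u)/q\quad\text{for all }w.$$
As $w$ varies, $f_w(u)$ takes both values. So $\gamma_u^-=0$ and $\gamma_u^+=1/q$. Every compatible model thus has a uniform type $U'\in\mathbb F_q$ with $X_w=f_w(U')$ for all $w$.

**Step 3: The effect is identified.** Let $H(w)=\sigma^{-1}\sum_uR_u(w)$. Then $\mathbb E_wH=0$, and pairwise independence gives $\mathbb E_w[H(w)f_w(u)]=1$ for every $u$. In any compatible model,
$$Y=Y(0)+f_W(U')\big(Y(1)-Y(0)\big),$$
and $W$ is independent of $(U',Y(0),Y(1))$. Hence $\mathbb E[H(W)Y]=\tau$. The left side depends only on the table, so $I(\pi)=\{-1/64\}$. ∎

## E Proof of Theorem 4.5

In this proof only, code exposures and outcomes by $\pm1$. The ATE is still measured on the original scale. Index the $2m$ pairs $(x,p)$ by $j$, and write $x_j$ for the exposure value in pair $j$. We use the standard identity $s_{2m}=2m\beta_m$.

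Every table can be written as
$$4\pi(x,y\mid w,p)=1+x\,a_w+y\,c_{wj},\qquad j=(x,p).$$
A response model is compatible with it exactly when
$$a_w=\mathbb EX_w,\qquad c_{wj}=\mathbb EY_j+x_j\,\mathbb E[X_wY_j].\tag{6}$$
The hypothesis of (a) says that $|a_w|+|c_{wj}|\le\beta$ for all $w,j$.

**Proof of (a).** First let $\beta=\beta_m$. Take $\mathbf Y=(Y_j)_j$ uniform on $\{\pm1\}^{2m}$. Since $|c_{wj}|\le\beta_m-|a_w|\le\beta_m(1-|a_w|)$, we can draw sign vectors $\sigma_w$, independent of $\mathbf Y$, with
$$\mathbb E\sigma_{wj}=\frac{x_jc_{wj}}{\beta_m(1-|a_w|)}.$$
Let $X_w$ have conditional mean $a_w+(1-|a_w|)\operatorname{sgn}\langle\sigma_w,\mathbf Y\rangle$, which lies in $[-1,1]$. Given $\sigma_w$, the sign has mean zero. By exchangeability, its product with $Y_j$ has mean $\sigma_{wj}s_{2m}/(2m)=\sigma_{wj}\beta_m$. So (6) holds.

For general $\beta$, write $\pi$ as a mixture of two tables. One has weight $\beta/\beta_m$ and deviation at most $\beta_m$, so it is feasible. The other is uniform. Generate the uniform table by equal masses of always-takers and never-takers whose observed outcome is a fair coin. Their unobserved potential outcome is arbitrary, so their average effect ranges over $[-1/2,1/2]$. The width is therefore at least $1-\beta/\beta_m$. ∎

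**Proof of (b).** Let $w$ range over $\{\pm1\}^{2m}$. Put $a_w=0$ and $c_{wj}=\beta_mx_jw_j$. This table is feasible by (a).

In any compatible model, multiply the second equation of (6) by $x_jw_j$ and sum over $j$:
$$s_{2m}=\sum_jx_jw_j\,\mathbb EY_j+\mathbb E\big[X_w\langle w,\mathbf Y\rangle\big].\tag{7}$$
Average over uniform $w$. The sum vanishes, and $|\langle w,\mathbf Y\rangle|$ averages to $s_{2m}$ for every value of $\mathbf Y$. So the inequality $X_w\langle w,\mathbf Y\rangle\le|\langle w,\mathbf Y\rangle|$ must be an equality almost surely, for every $w$. Equation (7) becomes
$$\sum_jx_jw_j\,\mathbb EY_j=s_{2m}-\mathbb E|\langle w,\mathbf Y\rangle|.$$
The left side is odd in $w$ and the right side is even, so both vanish for all $w$. Hence $\mathbb EY_j=0$ for every $j$, and $I(\pi)=\{0\}$.

Finally, apply (a) to each stratum separately. Since $\beta_1=1/2$, the stratified width is at least $1-2\beta_m$. ∎
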